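# Blind Record Counts: When More Data Erase the Evidence under Partial Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that keeps the margins of a two-way table and a few joint counters must also choose how many records to collect. The usual answer is the first record count at which a test reaches a given size and power. We ask which other counts reach it. As records accumulate, optimal power can rise to nearly one, fall back to nearly the size of the test, and repeat this any number of times. The cause is that the margins on a cycle of length $2n$ are nearly equivalent to a binomial count modulo $n$. We classify the resulting patterns along multiples of a batch size. With unrestricted finite families, every set of multiples can be blind. With boundedly many laws, the blind sets are exactly the eventually periodic sets closed under taking multiples. With two laws, they follow a divisor chain up to a factor of two in the record count, and every chain occurs. We also show that the optimal powers at $1,\dots,H$ records can appear in any order, even when the null is independence. Power is monotone for all families exactly when the unstored cells form a forest.

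## 1 Introduction

Two measurements are often taken on the same records and then stored without their pairing. Cao et al. (2026) study the design space between a fully linked table and its separate margins. Their RCShift framework selects joint counters that preserve the minimum record count $K$ needed for size $\alpha$ and power $\beta$. A user of such a design will read $K$ as a threshold and may collect more than $K$ records. Which record counts actually meet the target?

With a linked table, every count from $K$ onward does, because the analyst can discard a random record. Cao et al. apply this deletion argument to stored experiments when they infer minima from adjacent power crossings. The argument does not carry over. To delete a record one must know which row went with which column, and the stored statistic no longer says.

We show that the conclusion can fail as severely as possible. There are pairs of laws on a single long cycle, and batch sizes $m\to\infty$, for which the optimal power from the margins of $km$ records satisfies

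$$
\Pi_{km}(\alpha)\longrightarrow
\begin{cases}1,&k\text{ odd},\\ \alpha,&k\text{ even},\end{cases}
\qquad\text{for every }\alpha\in(0,1).
\tag{1}
$$

One batch decides the question, two batches are worthless, and three decide it again. The records are i.i.d., the laws are known and strictly positive on a common support, and the tests are optimal and randomized.

The mechanism is arithmetic. Suppose each column label equals the row label plus a bit, modulo $n$. Subtracting the sum of the row labels from the sum of the column labels gives the number of ones modulo $n$. We prove that the margins reveal almost nothing else. Two hypotheses therefore become indistinguishable when their expected counts differ by a multiple of $n$.

Our contributions are the following.

1. **Modular reduction and universal constraints.** We bound the Le Cam distance between cycle margins and a binomial residue. We characterize monotone storage and prove two dimension-free inequalities that limit the loss from additional records (Theorem 1).
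2. **Classification of blind counts.** We determine exactly which patterns like (1) occur for finite families and for families of bounded size. For two laws we determine them up to a factor of two (Theorem 2).
3. **Arbitrary finite patterns.** Two laws realize every ordering of the powers at consecutive record counts. At any fixed target, they realize every finite pass/fail pattern along batches (Theorem 3).

## 2 Related Work

**Partial linkage and marginal releases.** The storage experiment and the minimum record count are taken from Cao et al. (2026). The closest result on dependence on the record count is Theorem 4 of Liu and Chen (2026). For two files, it shows that the Bhattacharyya distance at $t$ records is comparable to $t$ times the squared difference of the marginal laws, plus the squared difference of the joint laws. The constants depend on the alphabets and on a lower bound for the cell masses. Information on a fixed positive table is therefore monotone up to constants. Equation (1) rules out any such statement that is uniform over tables. Our Hellinger floor uses the same moment inequality as their lower bound, with a statistic whose constant does not depend on the table.

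**Broken samples.** Inference from unlinked files goes back to DeGroot, Feder, and Goel (1971). Bai and Hsing (2005) and Jiao, Wu, and Xu (2025) determine when dependence can be detected. Their formula for the second moment of the likelihood ratio under independence is nondecreasing in the common sample size. Theorem 3 shows that optimal power in this setting obeys no ordering constraint.

**Other nonmonotone effects.** Saw-toothed power is familiar for nonrandomized tests (Chernick and Liu 2002), and it also arises as the number of Monte Carlo permutations grows (Cha et al. 2026). You (2026) shows that the number of labels needed per trial can rise and fall with the sample size, while optimal power stays monotone. In our setting the experiment itself deteriorates.

**Related techniques.** Split-and-mix protocols use shuffled additive shares to reveal only a modular sum (Ishai et al. 2006; Balle et al. 2020; Ghazi et al. 2020). Our modular reduction is a statement of this kind for two shares of nearly fair bits. Its integer-shift estimate is in the spirit of translated Poisson approximation (Röllin 2007). The propagation argument combines a standard hybrid argument with the walk behind the periodicity theorem of Fine and Wilf (1965). The resulting closure rule is that of Arf (1949). The unrestricted construction uses the sparse Gaussian detection threshold (Ingster 1997). An ordering theorem analogous to Theorem 3(1) is known for sizes of iterated sumsets (Kravitz 2025).

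## 3 Problem Formulation and the Modular Reduction

**Observation model.** A *contract* consists of a finite bipartite graph $G$ with edge set $E$, a set $S\subseteq E$ of counters, and nonempty finite families $\Theta_0,\Theta_1$ of strictly positive laws on $E$. Each of $t$ i.i.d. records is an edge, written $(Y_i,F_i)$. The stored statistic consists of the row totals, the column totals, and the counts of the cells in $S$. We say *two laws* when $\Theta_0=\{P_0\}$ and $\Theta_1=\{P_1\}$. Throughout, $\mathbb N=\{1,2,\dots\}$, and $\Phi$ is the standard normal distribution function.

**Power and advantage.** For randomized tests $\phi$ of the stored statistic, put

$$
\Pi_t(\alpha)=\sup_{\phi:\ \max_{\Theta_0}\mathbb E\phi\le\alpha}\ \min_{\Theta_1}\mathbb E\phi,
\qquad
d_t=\sup_\phi\Big(\min_{\Theta_1}\mathbb E\phi-\max_{\Theta_0}\mathbb E\phi\Big).
$$

The count $t$ *passes* if $\Pi_t(\alpha)\ge\beta$, and $K$ is the first passing count. We call $d_t$ the *advantage*. If $d_t\to0$, then $\Pi_t(\alpha)\to\alpha$ for every $\alpha\in(0,1)$. If $d_t\to1$, then $\Pi_t(\alpha)\to1$.

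For two laws, let $q_0,q_1$ be the stored distributions. Then $d_t$ is their total variation distance and equals $\sup_\alpha(\Pi_t(\alpha)-\alpha)$. Their Hellinger distance is given by $h_t^2=\sum(\sqrt{q_0}-\sqrt{q_1})^2$, and their affinity is $A_t=1-h_t^2/2$.

**Comparison of experiments.** Two experiments are within Le Cam distance $\varepsilon$ if parameter-free kernels turn each into the other with total variation error at most $\varepsilon$. Their advantages then differ by at most $2\varepsilon$. Thinning a transferred test to restore its size shows that their powers differ by at most $\varepsilon+\varepsilon/\alpha$.

**Cycle laws and circle experiments.** For $n\ge2$, index rows and columns by $\mathbb Z_n$. The law $C_{n,p}$ gives mass $(1-p)/n$ to each cell $(i,i)$ and mass $p/n$ to each cell $(i,i+1)$. Its support is a cycle of length $2n$, and both marginal laws are uniform.

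A *circle family* consists of variances $v_1,\dots,v_J>0$ and real shifts $\delta_j(\theta)$, with $\theta$ in a finite parameter set. Its experiment $\mathcal W_k$ observes independent variables

$$
\mathcal N\big(k\delta_j(\theta),\,kv_j\big)\bmod 1,\qquad j=1,\dots,J.
$$

Parts 1 to 3 of the next theorem constrain every storage design. Parts 4 and 5 supply the constructions.

**Theorem 1 (Record counts under partial linkage).**

1. **Monotone storage.** Fix $G$ and $S$. The power $\Pi_t(\alpha)$ is nondecreasing in $t$ for all families and all $\alpha$ if and only if $G-S$ is a forest.
2. **Propagation.** For two laws and any integers $0=x_0,x_1,\dots,x_r=t$ in $[0,t]$, with $d_0=0$,
$$d_t\le\sum_{i=1}^r d_{|x_i-x_{i-1}|}.\tag{2}$$
3. **One-record floor.** For two laws, $h_t\ge d_1/24$ for every $t\ge1$.
4. **Modular reduction.** For a family of laws $C_{n,p}$ with $|p-\frac12|\le\Delta$, the margins of $t$ records are within Le Cam distance
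$$16\Delta\sqrt n+8\sqrt{n/t}\tag{3}$$
of the experiment that observes $\mathrm{Bin}(t,p)\bmod n$.
5. **Circle limit.** For every circle family there are contracts, indexed by $m\to\infty$, whose stored experiments at $km$ records converge to $\mathcal W_k$ in Le Cam distance for each $k\in\mathbb N$. They have $S=\varnothing$, their supports are disjoint unions of cycles, and all laws within a contract have the same marginal laws.

*Proof.* **Part 1.** If $G-S$ is a forest, leaf elimination recovers the full table. A uniformly chosen record can then be deleted.

Otherwise $G-S$ contains a cycle of length $2n$. Let $P_0$ and $P_1$ be uniform on its two perfect matchings, so that $d_1=1$. With probability $n!/n^n$, a sample of $n$ records covers each vertex of the cycle once. This gives the same stored statistic under both laws, so $d_n<1$. The inequality $d_n<d_1$ survives mixing both laws with a small multiple of the uniform law on $E$. Hence $\Pi_n(\alpha)<\Pi_1(\alpha)$ for some $\alpha$.

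**Part 2.** Let $Q_x$ be the stored distribution of $x$ records from $P_1$ and $t-x$ records from $P_0$. The stored statistic is a sum over records. Thus $Q_x$ and $Q_{x+s}$ arise by adding the same independent remainder to the two stored distributions at size $s$. Their distance is at most $d_s$, and the triangle inequality gives (2).

**Part 3.** Write $h=h_t$. We may assume $h\le1/2$. Suppose a statistic has mean gap $D$ between the hypotheses and variance at most $V$ under each. Centering it at the midpoint of its means and applying Cauchy–Schwarz gives $D^2\le h^2(4V+D^2)$. Therefore

$$|D|\le3h\sqrt V.\tag{4}$$

Let $\mu_i$ and $\nu_i$ be the row and column laws of $P_i$. Apply (4) to the number of records in a set of rows or columns. This shows that $\|\mu_0-\mu_1\|_{\rm TV}$ and $\|\nu_0-\nu_1\|_{\rm TV}$ are at most $\eta=3h/(2\sqrt t)$.

Let $g$ be the indicator of $\{P_1>P_0\}$, extended by zero outside $E$. Center rows under the null and columns under the alternative:

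$$
\tilde g(y,f)=g(y,f)-\mathbb E_{\mu_0}g(\cdot,f)-\mathbb E_{\nu_1}g(y,\cdot)+\mathbb E_{\mu_0\otimes\nu_1}g,
\qquad
X=\frac1t\sum_{i,j=1}^t\tilde g(Y_i,F_j).
$$

The statistic $X$ depends only on the margins. Terms with $i\ne j$ have mean zero under both hypotheses. Since $d_1=\|P_0-P_1\|_{\rm TV}$, the mean gap is at least $d_1-2\eta$.

We have $|\tilde g|\le2$. With either argument fixed, $\tilde g$ ranges over an interval of length two. In the other argument it therefore has variance at most one and absolute mean at most $2\eta$, under either hypothesis. The terms of $X$ that involve a given record thus have a sum of $L^2$ norm at most

$$
\frac{2+2(\sqrt t+2t\eta)}{t}\le\frac7{\sqrt t}.
$$

The Efron–Stein inequality gives $\operatorname{Var}X\le49$. By (4), $d_1\le2\eta+21h\le24h$.

**Part 4.** Let $U_r$ be the count vector of $r\ge1$ balls thrown uniformly into $n$ cells, and let $\mathbf 1$ be the all-ones vector. We first prove

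$$
\|\mathcal L(U_r+\mathbf 1)-\mathcal L(U_{r+n})\|_{\rm TV}\le n^{3/2}/r.\tag{5}
$$

Put $\lambda=r/n$. The ratio of the two mass functions at $x$ is $\prod_i x_i\big/\prod_{j=1}^n(\lambda+j/n)$. With $X\sim\mathrm{Bin}(r,1/n)$, their Kullback–Leibler divergence is

$$
\mathrm{KL}=n\,\mathbb E\log\frac{X+1}{\lambda+1}+\sum_{j=1}^n\log\frac{\lambda+1}{\lambda+j/n}.
$$

The last sum is at most $(n-1)/(2\lambda)$. For the first term use $\log(1+u)\le u-u^2/2+u^3/3$, valid for $u>-1$, with $u=(X-\lambda)/(\lambda+1)$. The variance of $X$ is $\lambda(1-1/n)$, and its third central moment is at most $\lambda$. Hence

$$
\mathrm{KL}\le\frac{n-1}{2}\left(\frac1\lambda-\frac{\lambda}{(\lambda+1)^2}\right)+\frac{n}{3\lambda^2}\le\frac{4n}{3\lambda^2}.
$$

Pinsker's inequality gives (5).

Let $R\sim\mathrm{Bin}(t,p)$ count the records in cells $(i,i+1)$. The margins determine $\sum_iF_i-\sum_iY_i\equiv R\pmod n$, which gives one kernel exactly.

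For the other kernel, let $\Gamma_r$ be the law of the margins given $R=r$. The counts on the two matchings are then independent copies of $U_{t-r}$ and $U_r$, so $\Gamma_r$ does not depend on $p$. Each matching covers every row and column once. The two tables

$$
(U_{t-r-n}+\mathbf 1,\ U_r)\qquad\text{and}\qquad(U_{t-r-n},\ U_r+\mathbf 1)
$$

consequently have identical margins. By (5), these margins approximate both $\Gamma_r$ and $\Gamma_{r+n}$. When $r$ and $r+n$ lie in $[t/4,3t/4]$, we obtain

$$
\|\Gamma_r-\Gamma_{r+n}\|_{\rm TV}\le8n^{3/2}/t.\tag{6}
$$

Given $R\bmod n$, choose a representative $R^*\in\{0,\dots,t\}$ nearest to $t/2$ and sample from $\Gamma_{R^*}$. Note that $|R-R^*|\le2|R-t/2|$. If $R\in[t/4,3t/4]$, then $R^*$ also lies in this interval, and repeated use of (6) gives

$$
\|\Gamma_R-\Gamma_{R^*}\|_{\rm TV}\le16\sqrt n\,|R-t/2|/t.
$$

For all other $R$ the right side exceeds one, so the bound always holds. Taking expectations and using $\mathbb E|R-t/2|\le t\Delta+\sqrt t/2$ proves (3).

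**Part 5.** Take $J$ disjoint cycles, each of mass $1/J$. On cycle $j$ use $C_{n_j,p_j(\theta)}$, where

$$
n_j=\left\lceil\sqrt{\frac{m}{4Jv_j}}\right\rceil,\qquad
p_j(\theta)=\frac12+\frac{Jn_j\delta_j(\theta)}{m}.
$$

These laws are strictly positive for large $m$. The numbers $t_j$ of records on the cycles are observed and have a parameter-free law. Conditional on them, the cycles are independent. At $km$ records, $t_j/m\to k/J$ in probability.

Condition on any sequence of totals with $t_j/m\to k/J$. The bound (3) is $O(m^{-1/4})$, so cycle $j$ may be replaced by $R_j\bmod n_j$, with $R_j\sim\mathrm{Bin}(t_j,p_j(\theta))$. Let $\omega_j$ be independent and uniform on $[0,1)$. Observing this residue is equivalent to observing $(R_j+\omega_j-t_j/2)/n_j$ modulo one.

Before reduction, this variable has mean tending to $k\delta_j(\theta)$ and variance tending to $kv_j$. The binomial local limit theorem and Scheffé's lemma give convergence to the corresponding normal law in total variation. This proves convergence conditional on the totals. One kernel can read the totals and the other can generate them, so bounded convergence removes the conditioning. ∎

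## 4 Classifying Blind Record Counts

**Blind sets.** Consider a sequence of contracts, each with a batch size $m\in\mathbb N$. It has *blind set* $B\subseteq\mathbb N$ if

$$
d_{km}\to0\quad(k\in B),\qquad d_{km}\to1\quad(k\notin B).
$$

For any target $0<\alpha<\beta<1$, the count $km$ then eventually fails if $k\in B$ and eventually passes otherwise.

**Divisor chains.** A *divisor chain* is a map $\gamma:\mathbb N\to\mathbb N\cup\{0\}$ such that $\gamma(k+1)$ divides $\gamma(k)$ for every $k$. Every integer divides zero, and zero divides no positive integer. Put

$$B_\gamma=\{k\in\mathbb N:\gamma(k)\mid k\}.$$

The constant chain $\gamma=2$ gives the pattern in (1).

**Theorem 2 (Classification of blind sets).**

1. **Finite families.** Every subset of $\mathbb N$ is a blind set.
2. **Boundedly many laws.** A set $B$ is the blind set of a sequence with $|\Theta_0|+|\Theta_1|$ bounded if and only if it is eventually periodic and closed under taking multiples.
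3. **Two laws.** Every $B_\gamma$ is a blind set for two laws. Conversely, let $B$ be a blind set for two laws. Then $B\cup\{0\}$ satisfies the Arf rule
$$a,b,c\in B\cup\{0\},\quad c\le\min(a,b)\quad\Longrightarrow\quad a+b-c\in B\cup\{0\}.\tag{7}$$
With $\gamma(k)=\gcd(B\cap[1,k])$ and $\gcd\varnothing=0$, it also satisfies
$$\{k\in\mathbb N:\gamma(\lfloor k/2\rfloor)\mid k\}\ \subseteq\ B\ \subseteq\ B_\gamma.\tag{8}$$
Unless $B$ is $\varnothing$ or $\mathbb N$, the batch size must tend to infinity.

All constructions use a simple null and no joint counters.

*Proof.* By Theorem 1(5) and a diagonal argument, it suffices to construct circle families. For each horizon $H$, their advantages in $\mathcal W_1,\dots,\mathcal W_H$ must come arbitrarily close to the prescribed zeros and ones. The null will always have all shifts zero.

**Part 3, construction.** For an integer $a\ge0$ and $\ell\in\mathbb N\cup\{\infty\}$, we first build a block with blind set

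$$\{k:a\mid k\}\cup\{k:k\ge\ell\}.\tag{9}$$

Use the alternative shift $\delta=1/a$ if $a\ge1$ and $\delta=\sqrt2$ if $a=0$. Then $k\delta\in\mathbb Z$ exactly when $a\mid k$. For $\ell=\infty$, one circle with $v\to0$ gives (9). The case $a=2$ proves (1).

For finite $\ell$, take $M=\lceil e^{4\pi^2v(\ell-1/2)}\rceil$ circles with shift $\delta$ and variance $v\to\infty$. The density of $\mathcal N(0,v)\bmod1$ is

$$w_v(x)=\sum_{j\in\mathbb Z}e^{-2\pi^2j^2v}e^{2\pi\mathrm ijx},\tag{10}$$

which tends to one uniformly. By Parseval's identity, one circle in $\mathcal W_k$ has squared Hellinger distance

$$
h^2=\left(\tfrac14+o(1)\right)\sum_{j\ne0}e^{-4\pi^2j^2kv}\,\big|1-e^{2\pi\mathrm ijk\delta}\big|^2.
$$

This is zero if $a\mid k$. Otherwise it has order $e^{-4\pi^2kv}$, so the total affinity $(1-h^2/2)^M$ tends to zero for $k<\ell$ and to one for $k\ge\ell$. This gives (9).

Affinities multiply across independent blocks. Observing finitely many blocks together therefore intersects their blind sets. A divisor chain takes finitely many successive values $a_1,\dots,a_r$. Say it equals $a_i$ on $[\ell_{i-1},\ell_i)$, where $\ell_0=1$ and $\ell_r=\infty$. Since $a_{i+1}\mid a_i$, the intersection of the sets (9) for the pairs $(a_i,\ell_i)$ is $B_\gamma$.

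**Part 3, necessity.** Apply (2), in units of $m$, to the walk $0,\ a,\ a-c,\ a+b-c$. The walk stays in $[0,a+b-c]$, which proves (7).

The right inclusion in (8) is immediate. For the left one, write $k$ as a finite signed sum of elements of $B\cap[1,k/2]$, allowing repetitions. Order the terms into a walk from zero. While both signs remain, take a positive step if the position is at most $k/2$ and a negative step otherwise. Once only one sign remains, the walk moves monotonically to $k$. It never leaves $[0,k]$, so (2) gives $k\in B$.

If $B$ is nonempty, Theorem 1(3) and $h_t^2\le2d_t$ give $d_1\to0$. If also $k\notin B$, then (2) gives $km\,d_1\ge d_{km}\to1$. Hence $m\to\infty$.

**Part 2, necessity.** Pass to a subsequence on which the family sizes are constant and every affinity $A_{km}(\theta,\theta')$ converges, for $k\in\mathbb N$, $\theta\in\Theta_0$, and $\theta'\in\Theta_1$. Let $B_{\theta\theta'}$ be the set of $k$ for which the limit is positive. The stored statistic at size $s+t$ is the sum of independent stored statistics at sizes $s$ and $t$. Data processing gives $A_{s+t}\ge A_sA_t$, so $B_{\theta\theta'}$ is closed under addition.

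If $k$ belongs to some $B_{\theta\theta'}$, the advantage cannot tend to one. If it belongs to none, there are pairwise tests $\phi_{\theta\theta'}$ with vanishing errors. The test $\max_{\theta'}\min_\theta\phi_{\theta\theta'}$ then has advantage tending to one. Thus $B=\bigcup B_{\theta\theta'}$.

A nonempty additively closed subset of $\mathbb N$ is closed under multiples and contains all large multiples of its greatest common divisor. A finite union of such sets is closed under multiples and eventually periodic.

**Part 2, construction.** Part 3 covers the empty set. Let $B$ be nonempty, closed under multiples, and periodic with period $q$ from $\ell$ onward. The multiples of any $b\in B$ visit every residue modulo $q$ that is divisible by $\gcd(b,q)$, and do so infinitely often. Hence

$$
B=\bigcup_{b\in B,\ b<\ell}b\mathbb N\ \ \cup\bigcup_{a\in\{\gcd(b,q):\,b\in B\}}\big(a\mathbb N\cap[\ell,\infty)\big).
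$$

This is a finite union of sets $B_\gamma$. Place their circle families side by side, with one alternative for each. That alternative shifts only its own circles. For $k\in B$, some alternative is asymptotically indistinguishable from the null. For $k\notin B$, reject when any of the finitely many separate tests rejects.

**Part 1.** Assume $B\ne\varnothing$ and fix $H\ge\min B$. Use circles $0,1,\dots,M$, all with variance $v=1/M$, and let $M\to\infty$. For each $b\in B\cap[1,H]$ and $1\le i\le M$, include an alternative whose only nonzero shifts are

$$\delta_0=\frac1b,\qquad \delta_i=\sqrt{\frac{3v\log M}{2b}}.$$

Fix $k\le H$. With probability tending to one, uniformly over the family, the normal variables underlying circles $1,\dots,M$ all lie in $(-\frac12,\frac12)$. We may therefore treat them as observed and standardize them to variables $Z_1,\dots,Z_M$ of variance one. Under alternative $(b,i)$, the mean of $Z_i$ is $s=\sqrt{3k\log M/(2b)}$.

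Suppose $k\notin B$. Reject if circle $0$ is farther than $1/(2H)$ from zero or if $\max_iZ_i>\sqrt{2.5\log M}$. The size tends to zero. The first condition detects every $b$ that does not divide $k$. Every other $b$ has $k\ge2b$ and $s\ge\sqrt{3\log M}$, so the second condition detects it.

Suppose $k\in B$, and mix the alternatives $(k,i)$ uniformly. Circle $0$ has its null law. The likelihood ratio is $\Lambda=M^{-1}\sum_ie^{sZ_i-s^2/2}$, with $s^2=1.5\log M$. Let $\Lambda'$ retain only the terms with $Z_i\le\tau=\sqrt{2\log M}$. Under the null,

$$
\mathbb E\Lambda'=\Phi(\tau-s)\to1,\qquad
\operatorname{Var}\Lambda'\le M^{-1}e^{s^2}\Phi(\tau-2s)\le e^{-(\tau-s)^2}\to0.
$$

Since $\Lambda\ge\Lambda'$ and $\mathbb E\Lambda=1$, we get $\Lambda\to1$ in $L^1$. The advantage tends to zero. ∎

## 5 Controlled Finite-Sample Reversals

The Arf rule restricts two laws when every failure must be total. No such restriction remains when a failure only has to fall below the target.

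**Theorem 3 (Arbitrary patterns for two laws).** Fix $\alpha\in(0,1)$ and $H\in\mathbb N$, and store no joint counters.

1. **Consecutive counts.** Every strict ordering of $\Pi_1(\alpha),\dots,\Pi_H(\alpha)$ occurs for two laws on a complete square table. The null can be uniform and the alternative can have uniform marginal laws. Every $T\subseteq\{1,\dots,H\}$ is thus the set of passing counts up to $H$ for some such pair and some $\beta\in(\alpha,1)$.
2. **Prescribed target.** For every $\beta\in(\alpha,1)$ and every $T\subseteq\{1,\dots,H\}$, there are two laws and a batch size $m$ such that, for $k\le H$, the count $km$ passes exactly when $k\in T$.

*Proof.* Put $z=\Phi^{-1}(1-\alpha)$.

**Part 1.** For an integrable variable $X$, define

$$
e(X)=\max_{0\le\phi\le1,\ \mathbb E\phi=\alpha}\mathbb E[X\phi]=\min_c\{\alpha c+\mathbb E(X-c)_+\}.
$$

This functional depends only on the law of $X$ and is 1-Lipschitz in $L^1$. We first find i.i.d. centered variables $\xi_i$ of finite variance such that the numbers

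$$e_t=e\big(t^{-1}(\xi_1+\dots+\xi_{t^2})\big),\qquad t\le H,$$

are positive and have the desired order.

Let $Z,Z',Z_1,Z_2,\dots$ be independent standard normals. Give $\xi_i$ density $1+\eta u$ with respect to the standard normal law, where $u$ is bounded and $\mathbb Eu(Z)=\mathbb E[Zu(Z)]=0$. Then $e_t$ is the minimum over $c$ of

$$
\alpha c+\mathbb E\Big[\Big(t^{-1}\sum_{i\le t^2}Z_i-c\Big)_+\prod_{i\le t^2}\big(1+\eta u(Z_i)\big)\Big].
$$

This expression is smooth in $(c,\eta)$ and convex in $c$ for small $\eta$. At $\eta=0$ it has a nondegenerate minimum at $z$. Differentiating the minimum gives

$$
e_t=e(Z)+\eta\,t^2\,\mathbb E[u(Z)\psi_t(Z)]+o(\eta),
\qquad
\psi_t(x)=\mathbb E\Big(\frac xt+\sqrt{1-t^{-2}}\,Z'-z\Big)_+.
\tag{11}
$$

The functions $1,x,\psi_1,\dots,\psi_H$ are linearly independent. Indeed, only $\psi_1$ is nonsmooth. For $t\ge2$, the function $\psi_t''$ is proportional to a normal density of variance $t^2-1$, and these densities have distinct tail rates. Pairing bounded functions $u$ with these $H+2$ functions therefore maps onto $\mathbb R^{H+2}$. The first-order coefficients in (11) can be prescribed freely. A small $\eta>0$ gives the desired order, and $e(Z)>0$ gives positivity.

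Fill an $L\times L$ matrix with independent copies of $\xi_1$. Obtain $g$ by subtracting row and column means and adding back the grand mean. This changes each entry by $O(L^{-1/2})$ in root mean square. For independent uniform rows $Y_i$ and columns $F_j$, put

$$X_t=t^{-1}\sum_{i,j\le t}g(Y_i,F_j).$$

As $L\to\infty$, two independent draws of these indices use $2t$ distinct rows and $2t$ distinct columns with probability tending to one. The two resulting values of $X_t$ thus converge jointly to independent copies of $t^{-1}(\xi_1+\dots+\xi_{t^2})$. By Chebyshev's inequality, the conditional law of $X_t$ given $g$ converges weakly in probability to this law. Its second moment is bounded in probability, so the conditional value $e(X_t)$ tends to $e_t$ in probability. Fix $L$ and $g$ for which these $H$ values are positive and correctly ordered.

Take $P_0=L^{-2}$ and $P_1=(1+\varepsilon g)L^{-2}$ for small $\varepsilon>0$. Under $P_0$, all pairings of the observed rows and columns are equally likely. The likelihood ratio of the margins is therefore $1+\varepsilon X_t+O(\varepsilon^2)$. The Neyman–Pearson lemma gives

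$$\Pi_t(\alpha)=\alpha+\varepsilon\,e(X_t)+O(\varepsilon^2).$$

For small $\varepsilon$, these powers lie in $(\alpha,1)$ and have the desired order. To realize $T$, rank its elements highest and choose $\beta$ to separate them from the rest.

**Part 2.** Let $I(v)=\int_0^1(w_v')^2/w_v$ be the Fisher information for location of the density (10). It is positive and continuous. Data processing gives $I(v)\le1/v$, and (10) gives $I(v)\sim8\pi^2e^{-4\pi^2v}$ as $v\to\infty$. Define $f(v)=(k^2I(kv))_{k\le H}\in\mathbb R^H$. A change of variables shows that

$$
\int_0^\infty v\,f(v)\,dv=\kappa\mathbf 1,\qquad 0<\kappa=\int_0^\infty vI(v)\,dv<\infty.\tag{12}
$$

We claim that $\mathbf 1$ is interior to the convex cone generated by the vectors $f(v)$. Otherwise some $a\ne0$ has $\langle a,f(v)\rangle\ge0$ for every $v$ and $\langle a,\mathbf 1\rangle\le0$. Equation (12) then forces $\langle a,f(v)\rangle=0$ for every $v$. This is impossible, because the coordinates of $f$ decay at distinct exponential rates.

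Put $s_*=z+\Phi^{-1}(\beta)>0$. By the claim, there are finitely many $c_l,v_l>0$ such that

$$s_k^2=\sum_lc_l\,k^2I(kv_l)$$

is greater than $s_*^2$ for $k\in T$ and less than $s_*^2$ for the other $k\le H$. For each $l$, take $M$ circles with variance $v_l$, null shift zero, and alternative shift $\sqrt{c_l/M}$.

These location families have smooth positive densities. By local asymptotic normality (van der Vaart 1998, Theorem 7.2), the null law of the log likelihood ratio in $\mathcal W_k$ tends to $\mathcal N(-s_k^2/2,s_k^2)$ as $M\to\infty$. The optimal power therefore tends to $\Phi(s_k-z)$, which is strictly on the required side of $\beta$. Fix a large $M$ and apply Theorem 1(5). ∎

**A four-cell witness.** Reversals also occur on the smallest possible table. Take the target $(\alpha,\beta)=(1/20,3/10)$ used by Cao et al., with $P_0=C_{2,1/20}$ and $P_1=C_{2,1/3}$. Write $N_{yf}$ for the cell counts and $q=1-p$. The margins are equivalent to

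$$(u,w)=(N_{00}-N_{11},\ N_{01}-N_{10}).$$

This is a planar walk with steps $(\pm1,0)$ of probability $q/2$ each and $(0,\pm1)$ of probability $p/2$ each. The likelihood ratio depends only on the class $(|u|,|w|)$. For $t\le4$, the optimal test rejects when $|w|\ge2$ and spends its remaining size on one boundary class.

| $t$ | Mass of $\lvert w\rvert\ge2$ | Boundary class and mass | $\Pi_t(1/20)$ |
|---|---|---|---|
| 1 | $0$ | $(0,1)$: $p$ | $1/3\approx.3333$ |
| 2 | $p^2/2$ | $(1,1)$: $2pq$ | $97/342\approx.2836$ |
| 3 | $p^3/4+3p^2q/2$ | $(0,1)$: $3p^3/4+3pq^2/2$ | $1897/6507\approx.2915$ |
| 4 | $5p^4/8+p^3q+3p^2q^2$ | $(1,1)$: $3pq(p^2+q^2)$ | $37681/123804\approx.3044$ |

*Table 1: Exact Neyman–Pearson powers from the margins of a $2\times2$ table.*

The classes with $|w|\ge2$ have likelihood ratios above the boundary values, and those with $w=0$ have ratios below one. The remaining classes are $(2,1)$ at $t=3$, of mass $3pq^2/2$, and $(3,1)$ at $t=4$, of mass $pq^3$. Their ratios are about $3.28$ and $2.30$, below the boundary values $3.69$ and $2.87$.

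**Corollary 1 (An adjacent crossing does not certify the minimum).** In this contract, the margins preserve the full experiment's minimum $K=1$. Nevertheless, two and three records fail the target, and $\Pi_3(\alpha)<\beta<\Pi_4(\alpha)$.

*Proof.* The margins of one record identify its cell, so the stored and full experiments agree at $t=1$. Table 1 gives the inequalities. ∎

## 6 Discussion and Limitations

**What a preserved minimum certifies.** A storage set that preserves $K$ is certified at $K$ records. Any other count needs its own check. Storage that is sufficient for the declared family at every size avoids the problem, since it inherits monotonicity from the full table. In our cycle constructions, one counter per cycle achieves this.

**Consequences for RCShift.** The main theorem of Cao et al. does not use record deletion and is unaffected. Their four-record minima are also unaffected. Their eleven-record minima additionally require checking the counts four through nine, because Corollary 1 shows that a crossing between ten and eleven does not exclude earlier passes. We have not recomputed those counts and do not claim that the reported values are wrong.

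**The remaining gap.** For two laws, the inclusions in (8) do not always coincide. The set $\{5,7,9,10,11,\dots\}$ satisfies (7) but is not of the form $B_\gamma$. We do not know whether two laws can realize it. Theorem 2(2) shows that boundedly many laws can.

**Scope.** The blind-set limits hold for each fixed multiple $k$ along growing tables. They give any finite number of near-total reversals on one table, but not infinitely many. The power differences in Theorem 3 may be small. All results assume that only the final aggregate is retained. Keeping every intermediate aggregate restores monotonicity.

## 7 Reproducibility Statement

The theorems use no numerical computation. The entries of Table 1 follow by substituting $p=1/20$ and $p=1/3$ into the displayed polynomials.

## 8 Conclusion

Under partial linkage, the minimum record count need not be a threshold. Margins on a long cycle measure a count modulo an integer, so additional records can bring two well-separated hypotheses back together. Finite families realize every blind set, and boundedly many laws realize exactly the eventually periodic sets closed under multiples. Two laws realize every divisor chain and every finite ordering of powers.
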